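# On exact conic reformulations for robust symmetric cone optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a symmetric cone constraint whose data depend affinely on a parameter in a $d$-dimensional ellipsoid. We ask when its robust counterpart can be written exactly, for all data, as a finite symmetric cone program with auxiliary variables. For an irreducible cone, we prove that this is possible if and only if $d\le 2$, or the rank is at most two, or the cone is that of real positive semidefinite matrices of order three, or $d=3$ and the rank is three. More generally, we determine all pairs of symmetric cones whose cone of positive linear maps is a spectrahedral shadow. The main step is an analog of Woronowicz's theorem for the exceptional Jordan algebra: every positive map from the four-dimensional second-order cone to the exceptional cone is a sum of positive maps into proper faces. For irreducible cones and under a Slater condition, we deduce an $\epsilon$-optimality theorem with one semidefinite multiplier, valid in exactly the representable cases. An example shows that the decomposition theorem fails for quaternionic matrices.

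**Keywords** Robust symmetric cone optimization · Semi-infinite programming · Spectrahedral shadows · Positive maps · Albert algebra · Approximate optimality conditions

**Mathematics Subject Classification** 90C17 · 90C22 · 90C34 · 17C40 · 14P10

## 1 Introduction

The robust counterpart of an uncertain conic constraint imposes that constraint for every scenario, so it is a semi-infinite constraint. A basic aim of robust optimization [2, 3] is to replace it by an equivalent finite conic constraint. Alzalg and Oulha [1] obtained $\epsilon$-optimality and $\epsilon$-duality theorems for robust multi-objective programs over an arbitrary symmetric cone, assuming that a robust characteristic cone is closed and convex. Their conditions involve a search over scenarios as well as multipliers. This leaves open for which symmetric cones the robust problem, and its optimality conditions, have an exact finite conic form. We answer this question for ellipsoidal uncertainty and, more generally, for uncertainty parameterized by a base of a symmetric cone.

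Our notation is collected in Table 1; see [4] for Euclidean Jordan algebras. The simple ones are $\mathbb R$, the algebras $\mathcal E^n$ with $n\ge3$, the algebras $\mathcal H^r(\mathbb F)$ with $r\ge3$ and $\mathbb F=\mathbb R,\mathbb C,\mathbb H$, and the Albert algebra $\mathcal A$.

**Table 1** Notation

| Symbol | Meaning |
|---|---|
| $\mathcal K_{\mathcal J}$, $e$, $\bullet$ | Cone of squares, identity and inner product of an algebra $\mathcal J$ |
| $\mathcal E^n$ | $\mathbb R\times\mathbb R^{n-1}$, with the second-order cone and the dot product |
| $\mathcal H^r(\mathbb F)$, $\mathcal S^r$ | Hermitian matrices of order $r$ over $\mathbb F$, and $\mathcal H^r(\mathbb R)$ |
| $\mathcal A$ | $\mathcal H^3(\mathbb O)$, of dimension 27 |

Let $\mathcal U$ and $\mathcal J$ be Euclidean Jordan algebras, and put $\mathcal V:=\{w\in\mathcal K_{\mathcal U}:e\bullet w=1\}$. The robust symmetric programming problem that we study is

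$$
\text{(RSP)}\quad\begin{cases}\min & (f_1(x),\dots,f_K(x))\\ \text{s.t.}& a_0(w)+\sum_{i=1}^m x_ia_i(w)\succeq0,\quad \forall w\in\mathcal V,\end{cases}
$$

where the $f_k:\mathbb R^m\to\mathbb R$ are convex and the $a_i:\mathcal U\to\mathcal J$ are linear. Here the coefficients vary jointly, whereas in [1] they vary independently. For $\mathcal U=\mathcal E^{d+1}$, the set $\mathcal V$ is a $d$-dimensional ball, and we recover ellipsoidal uncertainty.

The constraint says that $a(x):=a_0+\sum_i x_ia_i$ belongs to the *robust cone*

$$
\mathcal P(\mathcal U,\mathcal J):=\{A:\mathcal U\to\m+athcal J\ \text{linear}:\ A(\mathcal K_{\mathcal U})\subseteq\mathcal K_{\mathcal J}\}.
$$

We call a set *representable* if it is a spectrahedral shadow, that is, a linear image of an affine section of a real positive semidefinite cone. Allowing other symmetric cones gives the same class, because $x\succeq0$ if and only if the multiplication operator $L(x)$ is positive semidefinite. The robust cone is itself the feasible set of an instance of RSP. Hence all instances have representable feasible sets exactly when $\mathcal P(\mathcal U,\mathcal J)$ is representable.

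Several cases are known. Hildebrand proved representability for two second-order cones [5, 6]; see [7] for recent applications. Woronowicz's theorem [8] gives it for the pair $(\mathcal E^4,\mathcal H^3(\mathbb C))$. Hildebrand [9] treated further small matrix cones, and the case of a second-order cone paired with $\mathcal S^3$ is essentially due to him.

In the other direction, Scheiderer [10] found the first nonrepresentable convex semialgebraic sets. Fawzi [11] used his method to classify the pairs of complex positive semidefinite cones. The corresponding question for copositive cones is studied in [12, 13].

We classify all pairs (Theorem 4.1). Table 2 gives the answer for ellipsoids.

**Table 2** Representability for a simple algebra $\mathcal J$ and a $d$-dimensional ellipsoid

| $\mathcal J$ | $\mathcal P(\mathcal E^{d+1},\mathcal J)$ is representable |
|---|---|
| Rank at most two, or $\mathcal S^3$ | For every $d$ |
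| $\mathcal H^3(\mathbb C)$, $\mathcal H^3(\mathbb H)$, $\mathcal A$ | If and only if $d\le3$ |
| Rank at least four | If and only if $d\le2$ |

To our knowledge, the new ingredients are the representability of the quaternionic and octonionic cases with $d=3$, and the obstructions for $(\mathcal E^4,\mathcal S^4)$ and $(\mathcal E^5,\mathcal H^3(\mathbb C))$. The direct quaternionic analog of Woronowicz's theorem is false. We show that the analog becomes true in the larger Albert algebra, and this settles the quaternionic case as well.

For $\epsilon\ge0$, we call a feasible $\bar x$ an *$\epsilon$-solution* of RSP if $\sum_kf_k(x)\ge\sum_kf_k(\bar x)-\epsilon$ for every feasible $x$. The following Slater condition is needed only in Sect. 5.

**Assumption 1.1** There is an $x$ such that $a(x)(w)\succ0$ for all $w\in\mathcal V$.

Sect. 2 reduces representability to a question about sums of squares. Sect. 3 proves the positive results in rank three, and Sect. 4 completes the classification. Sect. 5 gives the $\epsilon$-optimality theorem, and Sect. 6 contains the quaternionic example.

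## 2 The robust cone

In this section, we identify the robust cone with a cone of nonnegative polynomials. We begin with three reductions.

**Lemma 2.1** *The following statements hold.*

1. *$\mathcal P(\mathcal U,\mathcal J)$ and $\mathcal P(\mathcal J,\mathcal U)$ are linearly isomorphic.*
2. *$\mathcal P(\bigoplus_i\mathcal U_i,\bigoplus_j\mathcal J_j)=\prod_{i,j}\mathcal P(\mathcal U_i,\mathcal J_j)$.*
3. *If $\mathcal P(\mathcal U,\mathcal J)$ is representable, then so is $\mathcal P(\mathcal U',\mathcal J')$ for all subalgebras $\mathcal U'\subseteq\mathcal U$ and $\mathcal J'\subseteq\mathcal J$.*

*Proof* For item 1, take adjoints and use self-duality. Item 2 is immediate. Since $\mathcal K_{\mathcal J'}=\mathcal K_{\mathcal J}\cap\mathcal J'$, the cone $\mathcal P(\mathcal U,\mathcal J')$ is a linear section of $\mathcal P(\mathcal U,\mathcal J)$. Together with item 1, this gives item 3. □

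We abbreviate "sum of squares of real polynomials" to SOS. The SOS polynomials of bounded degree form a closed representable cone. The three parts of the next proposition can be found in [14], [15] and [16], respectively.

**Proposition 2.1**

1. *Every nonnegative ternary quartic form is SOS.*
2. *If $M(u)$ is a real symmetric matrix polynomial in one variable that is positive semidefinite on $\mathbb R$, then $\xi^{\mathsf T}M(u)\xi$ is SOS.*
3. *Some nonnegative biquadratic form on $\mathbb R^3\times\mathbb R^3$ is not SOS.*

For each simple algebra, we parameterize a dense set of extreme rays by

$$
p(u):=(1+\|u\|^2;\,2u;\,1-\|u\|^2)\in\mathcal E^n\quad(u\in\mathbb R^{n-2}),\qquad p(z):=(1;z)(1;z)^*\in\mathcal H^r(\mathbb F)\quad(z\in\mathbb F^{r-1}).
$$

This includes $\mathcal A$ and $\mathbb R=\mathcal S^1$. Let $\Lambda_{\mathcal J}$ be the span of the real coordinates of $p$. It is spanned by the affine functions together with $\|u\|^2$ in the first case, and together with the Hermitian forms in $z$ in the second. For simple $\mathcal U$ and $\mathcal J$, define

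$$
\varphi_A(u,z):=p(z)\bullet A(p(u)).
$$

The map $A\mapsto\varphi_A$ is an isomorphism onto $\Lambda_{\mathcal U}\otimes\Lambda_{\mathcal J}$, and $A\in\mathcal P(\mathcal U,\mathcal J)$ if and only if $\varphi_A\ge0$. This space of polynomials is invariant under translations and dilations. We write $A_\circ$ for the interior point of the robust cone whose polynomial is $(1+\|u\|^2)(1+\|z\|^2)$.

If $\varphi_A$ is SOS, comparing degrees shows that the squared polynomials are affine in $u$ and affine in $z$. Thus, in real coordinates,

$$
\varphi_A=\mu^{\mathsf T}G\mu\quad\text{for some }G\succeq0,\qquad\text{where }\mu:=(1;u)\otimes(1;z).\tag{1}
$$

The next lemma is a version of Scheiderer's obstruction [10]; see also [11, 17]. We include a proof for our setting.

**Lemma 2.2** *For simple $\mathcal U$ and $\mathcal J$, the cone $\mathcal P=\mathcal P(\mathcal U,\mathcal J)$ is representable if and only if $\varphi_A$ is SOS for every $A\in\mathcal P$.*

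*Proof* Sufficiency follows from (1). For necessity, write $\mathcal P=\pi(\{B\in\mathcal L:B\succeq0\})$ with $\pi$ linear and $\mathcal L$ affine. Passing to a face, we may assume that $\mathcal L$ contains a positive definite matrix.

Fix $s=(u,z)$. The linear function $B\mapsto\varphi_{\pi(B)}(s)$ has minimum zero on this spectrahedron. By conic duality, there is $C(s)\succeq0$ with

$$
\varphi_{\pi(B)}(s)=\operatorname{trace}(C(s)B)\qquad\text{for all }B\in\mathcal L.
$$

We may choose $C$ semialgebraic, so that $C^{1/2}$ is analytic on a ball about some point $s_0$ [18]. For $B\succeq0$, the right-hand side equals $\|C(s)^{1/2}B^{1/2}\|_F^2$. Hence, on that ball, every nonnegative $\varphi_A$ is a sum of squares from one fixed finite-dimensional space of analytic functions.

Choose a basis $g_1,\dots,g_n$ of this space whose lowest-order homogeneous terms $g_i^0$ at $s_0$ are linearly independent. Put

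$$
g_i^t(s):=t^{-\deg g_i^0}g_i(s_0+ts).
$$

Then $g^t\to g^0$ uniformly on the unit ball as $t\downarrow0$.

Let $A\in\mathcal P$. The polynomial $\varphi_A((s-s_0)/t)$ also comes from an element of $\mathcal P$. For small $t$, we therefore have $\varphi_A=(g^t)^{\mathsf T}G_tg^t$ on the unit ball, with $G_t\succeq0$. Integrating over this ball and using the independence of the $g_i^0$, we see that $G_t$ stays bounded. A limit point $G$ gives $\varphi_A=(g^0)^{\mathsf T}Gg^0$, which is SOS. □

A *Clifford system* on $\mathbb R^n$ is a linear map $\gamma$ into real symmetric matrices with $\gamma(y)^2=\|y\|^2I$. Such systems exist for every $n$. We put $\Gamma(y_0;y):=y_0I+\gamma(y)$. For $n\ge2$, this matrix is positive semidefinite exactly when $y_0\ge\|y\|$.

For $\mathbb F=\mathbb H$ or $\mathbb O$, the algebra $\mathcal H^2(\mathbb F)$ is isomorphic to $\mathcal E^6$ or $\mathcal E^{10}$. Multiplication of vectors $z\in\mathbb F^2$ by its traceless elements is a Clifford system, and $z^{\mathsf T}\Gamma(a)z=a\bullet zz^*$.

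The following lemma is a form of Hildebrand's spinor description [5].

**Lemma 2.3** *Let $\gamma$ be a Clifford system on $\mathbb R^n$, and let $a\in\mathcal P(\mathcal E^{d+1},\mathcal E^{n+1})$. Then $\xi^{\mathsf T}\Gamma(a(p(u)))\xi$ is SOS in $(u,\xi)$.*

*Proof* By closedness, we may take $a$ in the interior. Then $y^{\mathsf T}a(w)\ge\delta\|y\|\|w\|$ on the two cones, for some $\delta>0$. So this function attains its minimum on the product of the two unit hyperboloids.

Move a minimizer to $(e,e)$ by Lorentz boosts. The first-order conditions show that, up to a positive factor, $a=g\operatorname{diag}(1,S)h$ with boosts $g$ and $h$. Positivity gives $\|S\|\le1$.

For any Clifford system, a boost acts on $\Gamma$ by congruence with a matrix $\cosh(t)I+\sinh(t)\gamma(y)$, where $\|y\|=1$. Take a Clifford system $\gamma''$ on $\mathbb R^d$, and define another by

$$
\gamma'(v):=\gamma(Sv)\otimes I\otimes\begin{pmatrix}1&0\\0&-1\end{pmatrix}+I\otimes\gamma''\big((I-S^{\mathsf T}S)^{1/2}v\big)\otimes\begin{pmatrix}0&1\\1&0\end{pmatrix}.
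$$

Then $\Gamma(w_0;Sv)$ is a principal submatrix of $\Gamma'(w_0;v)$. Consequently, $\Gamma(a(w))=V^{\mathsf T}\Gamma'(w)V$ for a fixed matrix $V$.

Finally, put $\Pi_\pm:=\frac12(I\pm\gamma'(0;1))$ and $Y(u):=\Pi_++\gamma'(u;0)\Pi_-$. Then $\Gamma'(p(u))=2Y(u)^{\mathsf T}Y(u)$, which proves the claim. □

## 3 Representability theorems

In this section, we prove the positive results in rank three. We start with $\mathcal P:=\mathcal P(\mathcal E^4,\mathcal A)$, and write $A(v):=A(1;v)$ for $v$ in the unit sphere $S^2$.

We call a positive map *flat* if it sends the cone into a proper face. Equivalently, there is a primitive idempotent $c$ with $c\bullet A(w)=0$ for all $w$. Three lemmas will show that the flat maps generate $\mathcal P$.

**Lemma 3.1** *Let $A$ span an extreme ray of $\mathcal P$. If $A(v_0)$ has rank at most one for some $v_0\in S^2$, then $A$ is flat.*

*Proof* Applying automorphisms of the two algebras, assume that $v_0=(0,0,-1)$ and that $A(v_0)$ is a multiple of the matrix unit $E_{11}$. Write

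$$
A(p(u))=\begin{pmatrix}\alpha(u)&b(u)^*\\b(u)&a(u)\end{pmatrix},\qquad b(u)\in\mathbb O^2,\quad a(u)\in\mathcal H^2(\mathbb O).
$$

The coefficient of $\|u\|^2$ is $A(v_0)$, so $a$ and $b$ are affine on $\mathbb R^2$. Since $a(u)\succeq0$ everywhere, $a$ is constant. If it is singular, then $A$ is flat.

Suppose that $a$ is nonsingular. The quadratic representation of $E_{11}+a^{-1/2}$ is an automorphism of the cone that preserves the block structure. Applying it, we may assume that $a=I$. Then

$$
\varphi_A=\alpha(u)+2\langle b(u),z\rangle+\|z\|^2\ge\|z+b(u)\|^2,
$$

because $\varphi_A\ge0$ at $z=-b(u)$.

Let $\gamma$ be the Clifford system on $\mathbb R^9$ acting on $\mathbb O^2$. Requiring the quadratic part of $\langle b(u),\gamma(y)b(u)\rangle$ to be a multiple of $\|u\|^2$ imposes two linear conditions on $y$. Choose a unit vector $y$ satisfying them. Then

$$
\langle z+b(u),\gamma(y)(z+b(u))\rangle=\varphi_B(u,z)
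$$

for some linear map $B$, and $|\varphi_B|\le\varphi_A$. Thus $A\pm B\in\mathcal P$. The lower block of $B$ is nonzero and traceless, so $B$ is not a multiple of $A$. This contradicts extremality. □

For maps of constant rank two, we use the complex Cayley plane. Let $x\mapsto x^\#$ be the quadratic adjoint map of $\mathcal A_{\mathbb C}$, which satisfies $(x^\#)^\#=\det(x)x$. The Cayley plane is the smooth homogeneous variety

$$
X:=\{[y]\in\mathbb P(\mathcal A_{\mathbb C}):y^\#=0\}.
$$

Let $h$ be its hyperplane class. Let $N\subset X\times\mathcal A_{\mathbb C}$ be the bundle whose fiber at $[y]$ is the annihilator, under the trace form, of the affine tangent space. The following facts are standard; see Iliev and Manivel [19].

**Proposition 3.1** *The bundle $N$ has rank ten. Its fiber at a primitive idempotent $c\in\mathcal A$ is the complexification of $\mathcal A_0(c):=\{x:c\circ x=0\}$. Moreover,*

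$$
N^*\cong N(1),\qquad c_1(N)=-5h,\qquad\operatorname{ch}_2(N)=\tfrac12h^2.
$$

We recall how to check these formulas. On $\mathcal A_0(c)$ one has $x^\#=q(x)c$ with $q$ nondegenerate. By homogeneity, this gives $N^*\cong N(1)$ and the value of $c_1$.

The filtration $N\subset y^\perp\subset\mathcal A_{\mathbb C}$ has quotients associated with the vector, half-spin and trivial representations of $\operatorname{Spin}(10)$. Their Chern roots are the ten classes $-h/2\pm x_i$, the sixteen classes $h/4+\frac12(\pm x_1\pm\dots\pm x_5)$ of one parity, and $h$. Since the trivial bundle has $\operatorname{ch}_2=0$, we get $\frac94h^2+3\sum_ix_i^2=0$. Hence $\operatorname{ch}_2(N)=\frac54h^2+\sum_ix_i^2=\frac12h^2$.

**Lemma 3.2** *If $A\in\mathcal P$ and $A(v)$ has rank two for every $v\in S^2$, then $A$ does not span an extreme ray.*

*Proof* The sphere $S^2$ is the real locus of the quadric

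$$
Q:=\{w_0^2=w_1^2+w_2^2+w_3^2\}\cong\mathbb P^1\times\mathbb P^1.
$$

It is Zariski dense in $Q$, and conjugation interchanges the two rulings. Thus $\det A(w)=0$ on $Q$, and $w\mapsto[A(w)^\#]$ is a rational map $\phi$ from $Q$ to $X$. For $v\in S^2$ we have $\phi(v)=[c_v]$, where $c_v$ is the primitive idempotent belonging to the zero eigenvalue of $A(v)$.

Resolve $\phi$ by point blow-ups $Y\to Q$ away from $S^2$. Let $H$ be the pullback of the hyperplane class of $Q$, and let $E_i$ be the total transforms of the exceptional curves. Then

$$
H^2=2,\qquad H\cdot E_i=0,\qquad E_i\cdot E_j=-\delta_{ij},\qquad K_Y=-2H+\sum_iE_i.
$$

The coordinates of $A(w)^\#$ have bidegree $(2,2)$. Their greatest common divisor is invariant under conjugation, so its two degrees are equal. Therefore

$$
L:=\phi^*h=kH-\sum_im_iE_i,\qquad k\in\{0,1,2\}.
$$

Since $L$ is base point free, $m_i\ge0$ and $\sum_im_i^2\le2k^2$. In particular, $m_i\le2$.

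Put $\mathcal F:=\phi^*N\otimes\mathcal O(H)$. The Riemann–Roch formula for vector bundles on a surface [20, Sect. 15.2] and Proposition 3.1 give

$$
\begin{aligned}
\chi(\mathcal F)&=10+\Big(\tfrac12L^2-5L\cdot H+5H^2\Big)-\tfrac12(10H-5L)\cdot K_Y\\
&=k^2-20k+40+\tfrac12\sum_im_i(5-m_i)\ \ge\ 4.
\end{aligned}
$$

By Serre duality and $N^*\cong N(1)$,

$$
H^2(Y,\mathcal F)^*=H^0\big(Y,\phi^*N\otimes\mathcal O(L+K_Y-H)\big)\subseteq\mathcal A_{\mathbb C}\otimes H^0\big(Y,\mathcal O(L+K_Y-H)\big).
$$

The last space is zero, since $H$ is nef and $(L+K_Y-H)\cdot H=2(k-3)<0$. Hence $\dim H^0(Y,\mathcal F)\ge4$.

A section of $\mathcal F$ lies in $\mathcal A_{\mathbb C}\otimes H^0(Y,\mathcal O(H))$. It is therefore a linear map $B:\mathbb C^4\to\mathcal A_{\mathbb C}$ with $B(v)\in\mathcal A_0(c_v)_{\mathbb C}$ for all $v\in S^2$. Taking real and imaginary parts, we find a real $B$ with this property that is not a multiple of $A$.

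The element $A(v)$ is interior to the cone of $\mathcal A_0(c_v)$. By compactness, its two positive eigenvalues are bounded away from zero. Thus $A\pm tB\in\mathcal P$ for small $t>0$. □

**Lemma 3.3** *Let $\Delta$ be a polynomial of degree at most three that is nonnegative and not identically zero on $S^2$. Then its zero set on $S^2$ has at most five points, or consists of a circle and at most one further point.*

*Proof* After homogenization, $\Delta$ defines a conjugation-invariant curve of bidegree $(3,3)$ on $Q$. Its irreducible components are either self-conjugate, of bidegree $(k,k)$, or occur in conjugate pairs.

Suppose that a self-conjugate component has a smooth real point. Its real equation then changes sign along an arc, so the component has even multiplicity. Thus $k=1$, and its real locus is a circle. The remaining factor is a nonzero affine function that is nonnegative on $S^2$, and it has at most one zero.

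Otherwise, all real points of a self-conjugate component are singular. Their number is at most the arithmetic genus $(k-1)^2$. The real points of a conjugate pair of bidegrees $(a,b)$ and $(b,a)$ lie on both components, so there are at most $a^2+b^2$ of them. By irreducibility, $(a,b)$ is $(1,0)$, $(1,1)$ or $(2,1)$, up to order.

So a component or pair of total bidegree $(k,k)$ contributes at most $1$, $2$ or $5$ points for $k=1$, $2$ or $3$, respectively. The total is at most five. □

We now combine the three lemmas by counting dimensions in the dual cone.

**Theorem 3.1** *(Decomposition theorem) Every element of $\mathcal P(\mathcal E^4,\mathcal A)$ is a finite sum of flat elements.*

*Proof* Let $\mathcal C$ be the convex cone generated by the flat elements. The primitive idempotents form a compact set, so the flat elements of a compact base of $\mathcal P$ form a compact set. Hence $\mathcal C$ is closed.

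The dual cone $\mathcal D:=\mathcal P^*$ has dimension $108$. It is generated by the products $(1;v)\otimes y$, where $v\in S^2$ and $y\succeq0$ has rank one. These products form a semialgebraic set of dimension $2+17=19$.

Let $Z_1$ be the set of sums of at most five products. Let $Z_2$ be the set of sums of at most one product and an element of $\Pi\otimes\mathcal A$, where $\Pi$ ranges over the hyperplanes of $\mathbb R^4$. Both sets are semialgebraic, and

$$
\dim Z_1\le95,\qquad\dim Z_2\le19+3+81=103.
$$

The boundary $\partial\mathcal D$ is a topological manifold of dimension $107$. So the complement of $Z_1\cup Z_2$ is dense in it.

Take $W$ in this complement, and write it as a sum of products $(1;v_i)\otimes y_i$. Some extreme $A\in\mathcal P$ is orthogonal to $W$. Then $y_i\bullet A(v_i)=0$, so every $v_i$ is a zero of $\Delta(v):=\det A(v)$.

If $A$ were not flat, Lemmas 3.1 and 3.2 would show that $\Delta$ is not identically zero on $S^2$. Lemma 3.3 would then give $W\in Z_1\cup Z_2$. Hence $A$ is flat.

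By density and compactness, every point of $\partial\mathcal D$ is orthogonal to a nonzero element of $\mathcal C$. Thus $\partial\mathcal D$ misses the interior of $\mathcal C^*$. That interior is connected and contains the interior of $\mathcal D$. It follows that $\mathcal C^*=\mathcal D$, and so $\mathcal C=\mathcal P$. □

**Corollary 3.1** *If $\mathcal J$ is simple of rank three, then $\mathcal P(\mathcal E^4,\mathcal J)$ is representable.*

*Proof* By Lemma 2.1, it suffices to treat $\mathcal J=\mathcal A$. By Theorem 3.1 and Lemma 2.2, it suffices to show that $\varphi_A$ is SOS when $A$ is flat.

Applying automorphisms of $\mathcal A$ close to the identity and using closedness, we may assume that the idempotent annihilating $A$ is a multiple of some $p(z_0)$. Then $\varphi_A(u,\cdot)$ is a nonnegative quadratic polynomial that vanishes at $z_0$. Hence

$$
\varphi_A(u,z)=(z-z_0)^{\mathsf T}\Gamma(a(p(u)))(z-z_0),
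$$

where $a\in\mathcal P(\mathcal E^4,\mathcal H^2(\mathbb O))$ is the lower block of $A$. Now apply Lemma 2.3. □

For real matrices of order three, no restriction on $d$ is needed. We give a direct proof for all $d$ (compare [9]).

**Theorem 3.2** *(Real matrices of order three) The cone $\mathcal P(\mathcal E^{d+1},\mathcal S^3)$ is representable for every $d$.*

*Proof* We show that $\xi^{\mathsf T}A(p(u))\xi$ is SOS for every interior $A$. After a congruence, $A(e)=I$, so

$$
\xi^{\mathsf T}A(w_0;v)\xi=w_0\|\xi\|^2+v^{\mathsf T}q(\xi)
$$

for a quadratic map $q$ with $\|q(\xi)\|\le\|\xi\|^2$. Apply item 1 of Proposition 2.1 to $\|\xi\|^4-\|q(\xi)\|^2$. It shows that $q$ consists of the first $d$ coordinates of a quadratic map $\tilde q$ with $\|\tilde q(\xi)\|=\|\xi\|^2$.

Write $\tilde q(\xi)=T(\xi\xi^{\mathsf T})$ with $T$ linear. The quadratic form $(\operatorname{trace}M)^2-\|T(M)\|^2$ vanishes on matrices of rank one. It is therefore a combination of minors of order two, say $\operatorname{trace}(C\operatorname{adj}M)$ with $C$ symmetric. Rotating $\xi$, we may take $C$ diagonal. Comparing coefficients then gives

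$$
\tilde q(\xi)=\sum_i\xi_i^2v_i+\sum_{i<j}\xi_i\xi_jw_{ij}.
$$

Here the $v_i$ are unit vectors, the $w_{ij}$ are orthogonal to each other and to all $v_k$, and $\|w_{ij}\|=\|v_i-v_j\|$.

Let $o$ be the point of the affine hull of the $v_i$ nearest the origin. The vectors $v_i-o$ are orthogonal to $o$, have common length $\rho=(1-\|o\|^2)^{1/2}$, and span at most a plane. Identify them isometrically with vectors $\rho(\cos2\theta_i,\sin2\theta_i)$. Then $\|w_{ij}\|=2\rho|\sin(\theta_j-\theta_i)|$.

Let $\iota_1,\iota_2,\iota_3$ be the imaginary quaternion units, and define

$$
\psi:=\sum_i\xi_i(\cos\theta_i;\sin\theta_i)\iota_i\in\mathbb H^2,\qquad\eta(\psi):=(|\psi_1|^2-|\psi_2|^2,\ 2\psi_1\bar\psi_2).
$$

Then $\|\psi\|=\|\xi\|$ and

$$
\eta(\psi)=\sum_i\xi_i^2(\cos2\theta_i,\sin2\theta_i)+\sum_{i<j}2\xi_i\xi_j\sin(\theta_j-\theta_i)\,(0,\iota_i\bar\iota_j).
$$

Hence $\tilde q(\xi)=\|\psi\|^2o+\rho R\eta(\psi)$ for a linear contraction $R:\mathbb R^5\to o^\perp$.

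Let $b$ send $(y_0;y)$ to $y_0$ followed by the first $d$ coordinates of $y_0o+\rho Ry$. Then $b\in\mathcal P(\mathcal E^6,\mathcal E^{d+1})$, and

$$
\xi^{\mathsf T}A(w)\xi=w^{\mathsf T}b(\|\psi\|^2;\eta(\psi))=\psi^{\mathsf T}\Gamma(b^{\mathsf T}w)\psi.
$$

Since $\psi$ is linear in $\xi$, Lemma 2.3 applies. □

## 4 Classification theorem

In this section, we give two obstructions and then prove the main theorem.

**Lemma 4.1** *The cone $\mathcal P(\mathcal E^4,\mathcal S^4)$ is not representable.*

*Proof* For $u\in\mathbb C\cong\mathbb R^2$ and $\xi\in\mathbb R^4$, define $\omega\in\mathbb C^4$ by $\omega_j:=(u-j)\xi_j$. The vectors $\lambda\omega$ with $|\lambda|=1$ form a semialgebraic cone of real dimension at most seven. Its closure therefore misses some unit vector $c$. By compactness, there is $\theta<1$ with $|c^*\omega|^2\le\theta\|\omega\|^2$ for all $(u,\xi)$.

Put $G:=\theta I-cc^*$. This matrix is not positive semidefinite, but the polynomial $\omega^*G\omega$ is nonnegative. Its coefficients as a quadratic form in $\xi$ lie in $\Lambda_{\mathcal E^4}$. So it equals $\xi^{\mathsf T}A(p(u))\xi$ for some $A\in\mathcal P(\mathcal E^4,\mathcal S^4)$.

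Suppose that $\varphi_A$ is SOS. Homogenizing (1), we write $\omega^*G\omega$ as a sum of squares of polynomials that are affine in $u$ and linear in $\xi$. Each of them vanishes when $u=j$ and $\xi$ is the $j$th unit vector, so it has the form $\operatorname{Re}(b^*\omega)$. Consequently,

$$
\omega^*G\omega=\omega^*G'\omega+\operatorname{Re}(\omega^{\mathsf T}C\omega),
$$

with $G'\succeq0$ and $C$ complex symmetric.

Comparing the terms in $u^2$ gives $C=0$. The values of $\overline{(u-j)}(u-l)$ span $\mathbb C$ over $\mathbb R$ when $j\ne l$, and they span $\mathbb R$ when $j=l$. Hence $G=G'$, a contradiction. Lemma 2.2 gives the result. □

The second obstruction uses a variant of the quartic of Choi and Lam [21]. Its coefficients are chosen so that it can be lifted to a map into complex Hermitian matrices.

**Lemma 4.2** *The polynomial*

$$
P(u):=\|u\|^2(361u_1^2+u_2^2)+361u_1^2+1681u_3^2+1682u_1u_2u_3
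$$

*is nonnegative on $\mathbb R^3$ and is not SOS.*

*Proof* The arithmetic–geometric mean inequality gives

$$
361u_1^2u_2^2+1600u_3^2\ge1520|u_1u_2u_3|,\qquad u_2^4+361u_1^2u_3^2+361u_1^2+81u_3^2\ge228|u_1u_2u_3|.
$$

Since $1520+228\ge1682$, we have $P\ge0$.

Suppose that $P=\|h_0+\sum_ih_iu_i+\sum_{i\le j}h_{ij}u_iu_j\|^2$ with real vector coefficients. The monomials $1$, $u_2^2$ and $u_3^4$ are absent from $P$, so $h_0=h_2=h_{33}=0$. Comparing further coefficients gives

$$
\|h_1\|=\|h_{11}\|=19,\qquad\|h_3\|=41,\qquad\|h_{22}\|=\|h_{23}\|=1,
$$

and $\|h_{12}\|^2=362-2\langle h_{11},h_{22}\rangle\le400$. The coefficient of $u_1u_2u_3$ is therefore

$$
2\langle h_1,h_{23}\rangle+2\langle h_3,h_{12}\rangle\le38+1640=1678.
$$

This is a contradiction, since that coefficient is $1682$. □

**Lemma 4.3** *The cone $\mathcal P(\mathcal E^5,\mathcal H^3(\mathbb C))$ is not representable.*

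*Proof* For $u\in\mathbb R^3$, put $\nu:=1+\|u\|^2$ and

$$
\sigma(u):=\nu^{-1}\big(\|u\|^2-1+2iu_1,\ 2u_2+2iu_3\big)\in S^3\subset\mathbb C^2.
$$

Define

$$
\Theta(z):=722(\operatorname{Im}z_1)^2+(\operatorname{Re}z_2)^2+1681(\operatorname{Im}z_2)^2-840|z_2|^2\operatorname{Re}z_1+841\operatorname{Re}(\bar z_1z_2^2).
$$

Substitution gives $\nu^3\Theta(\sigma(u))=8P(u)$.

The polynomial $\Theta$ is a sum of products $\ell(z)g(z)$, with $\ell$ real linear and $g\in\Lambda_{\mathcal H^3(\mathbb C)}$. Replace each $\ell(z)$ by $\ell(\nu\sigma(u))$, which lies in $\Lambda_{\mathcal E^5}$. This gives a linear map $B$ with

$$
\varphi_B(u,\sigma(u))=\nu\,\Theta(\sigma(u))\ge0.
$$

Next, let $A_1$ be the map with

$$
\varphi_{A_1}=\nu\|z-\sigma(u)\|^2=\nu(1+\|z\|^2)-2\operatorname{Re}\langle z,\nu\sigma(u)\rangle.
$$

Identify the pairs of extreme rays with the compact set $S^3\times\mathbb{CP}^2$, so that $p(u)$ corresponds to $\sigma(u)$. At $(v,[z_0:z])$, the map $A_1$ takes the value $\|z-z_0v\|^2$. Its zero set is thus the closure of the graph of $\sigma$, and $B$ is nonnegative there.

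By compactness, for each $\delta>0$ there is $t>0$ such that $A:=B+\delta A_\circ+tA_1$ belongs to the robust cone. If that cone were representable, $\varphi_A$ would have the form (1). The entries of $\nu\,\mu(u,\sigma(u))$ are polynomials, so

$$
\nu^2\varphi_A(u,\sigma(u))=8P(u)+2\delta\nu^3
$$

would be SOS. Letting $\delta\downarrow0$ contradicts Lemma 4.2. □

**Theorem 4.1** *(Classification theorem) Let $\mathcal U$ and $\mathcal J$ be simple Euclidean Jordan algebras. Then $\mathcal P(\mathcal U,\mathcal J)$ is representable if and only if, after possibly interchanging $\mathcal U$ and $\mathcal J$, one of the following holds:*

1. *$\dim\mathcal U\le3$;*
2. *$\mathcal U$ and $\mathcal J$ both have rank two;*
3. *$\mathcal U$ has rank two and $\mathcal J\cong\mathcal S^3$;*
4. *$\mathcal U\cong\mathcal E^4$ and $\mathcal J$ has rank three.*

*In these cases, (1) is an exact representation. For arbitrary Euclidean Jordan algebras, the robust cone is representable if and only if every pair consisting of a simple factor of $\mathcal U$ and a simple factor of $\mathcal J$ is on this list.*

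*Proof* In case 1, $\mathcal U$ is $\mathbb R$ or $\mathcal E^3$. For $\mathcal U=\mathbb R$, the robust cone is $\mathcal K_{\mathcal J}$. For $\mathcal U=\mathcal E^3$, item 2 of Proposition 2.1 shows that $A$ is positive exactly when $\xi^{\mathsf T}L(A(p(u)))\xi$ is SOS.

In case 2, Lemma 2.3 shows that $A$ is positive exactly when $\xi^{\mathsf T}\Gamma(A(p(u)))\xi$ is SOS. Both of these conditions are representable. Cases 3 and 4 are Theorem 3.2 and Corollary 3.1.

Now take a pair that is not listed, with $\operatorname{rank}\mathcal U\le\operatorname{rank}\mathcal J$. By Lemma 2.1, it suffices to find a nonrepresentable pair of subalgebras. There are three possibilities.

- Both ranks are at least three. Then both algebras contain $\mathcal S^3$. Item 3 of Proposition 2.1 and Lemma 2.2 apply, since (1) can be homogenized.
- $\mathcal U=\mathcal E^n$ with $n\ge4$, and $\mathcal J$ has rank at least four. Then the pair contains $(\mathcal E^4,\mathcal S^4)$, and Lemma 4.1 applies.
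- $\mathcal U=\mathcal E^n$ with $n\ge5$, and $\mathcal J\not\cong\mathcal S^3$ has rank three. Then the pair contains $(\mathcal E^5,\mathcal H^3(\mathbb C))$, and Lemma 4.3 applies.

The last two assertions follow from Lemmas 2.2 and 2.1. □

**Remark 4.1** Taking $\mathcal U=\mathcal E^{d+1}$ gives Table 2. For $d=3$, the matrix $G$ in (1) has order $15$, $27$ and $51$ for $\mathcal H^3(\mathbb C)$, $\mathcal H^3(\mathbb H)$ and $\mathcal A$, respectively. For two complex matrix algebras, Theorem 4.1 recovers Fawzi's classification [11], since $\mathcal H^2(\mathbb C)\cong\mathcal E^4$.

## 5 $\epsilon$-Optimality theorem

In this section, we obtain optimality conditions of the type in [1] that involve no scenarios. Let $\mathcal U$ and $\mathcal J$ be simple. Let $\mathcal Y$ be the set of linear functionals $y$ on the span of the entries of $\mu\mu^{\mathsf T}$ that satisfy the single linear matrix inequality

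$$
y(\mu\mu^{\mathsf T})\succeq0.
$$

We write $y(A):=y(\varphi_A)$, and denote the $\epsilon$-subdifferential by $\partial_\epsilon$.

**Theorem 5.1** *(Approximate optimality theorem) Let $(\mathcal U,\mathcal J)$ be a pair of simple algebras listed in Theorem 4.1, and let Assumption 1.1 hold. A feasible $\bar x$ is an $\epsilon$-solution of RSP if and only if there are $y\in\mathcal Y$, $\epsilon_k\ge0$ and $\xi_k\in\partial_{\epsilon_k}f_k(\bar x)$ with*

$$
\sum_{k=1}^K\xi_k=(y(a_1),\dots,y(a_m)),\qquad\sum_{k=1}^K\epsilon_k+y(a(\bar x))\le\epsilon.\tag{2}
$$

*For every other pair of simple algebras, this equivalence fails for some instance with $m=K=1$ that satisfies Assumption 1.1.*

*Proof* Suppose that the pair is listed, and let $\mathcal P$ be its robust cone. By (1), every $y\in\mathcal Y$ restricts to an element of $\mathcal P^*$. Point evaluations belong to $\mathcal Y$, and their restrictions generate a dense subcone of $\mathcal P^*$. The set of restrictions is closed, because $\operatorname{trace}y(\mu\mu^{\mathsf T})=y(A_\circ)$. Hence it equals $\mathcal P^*$.

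Put $f:=\sum_kf_k$, and let $\bar x$ be an $\epsilon$-solution. Lagrange duality under Assumption 1.1 gives $y\in\mathcal Y$ with

$$
f(x)-y(a(x))\ge f(\bar x)-\epsilon\qquad\text{for all }x.
$$

Thus $\epsilon':=\epsilon-y(a(\bar x))$ is nonnegative, and $(y(a_i))_{i=1}^m\in\partial_{\epsilon'}f(\bar x)$. The sum rule for $\epsilon$-subdifferentials [22] gives (2). Conversely, (2) implies that

$$
f(x)-f(\bar x)\ge y(a(x))-y(a(\bar x))-\sum_k\epsilon_k\ge-\epsilon
$$

for every feasible $x$.

If the pair is not listed, Lemma 2.2 gives a positive map $B$ for which $\varphi_B$ is not SOS. By separation, there is $y\in\mathcal Y$ with $y(B)<0$, and we may normalize it so that $y(A_\circ)=1$. Consider minimizing $x$ subject to $B+xA_\circ\in\mathcal P(\mathcal U,\mathcal J)$. The feasible point $\bar x=-y(B)>0$ satisfies (2) with $\epsilon=0$. It is not optimal, since $x=0$ is feasible. □

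## 6 An illustrative example

Woronowicz's theorem shows that every element of $\mathcal P(\mathcal E^4,\mathcal H^3(\mathbb C))$ is a sum of flat elements, and Theorem 3.1 shows the same for $\mathcal A$. In this section, we show that the statement fails for the intermediate algebra $\mathcal H^3(\mathbb H)$.

Write $\mathbb H=\mathbb C\oplus j\mathbb C$, and put $\ell_k:=u-k$ for $u\in\mathbb C$ and $k=1,2,3$. Define $A$ by $A(p(u))=M(u)$, where

$$
M_{kk}:=|\ell_k|^2,\qquad M_{kl}=\overline{M_{lk}}:=\tfrac1{\sqrt3}\,j\,\ell_k\bar\ell_l\quad\text{for }(k,l)=(1,2),(2,3),(3,1).
$$

We consider the robust quaternionic problem

$$
\text{(RQP)}\quad\begin{cases}\min&x\\\text{s.t.}&M(u)+x(1+|u|^2)I\succeq0,\quad\forall u\in\mathbb C.\end{cases}
$$

For $u\notin\{1,2,3\}$, write $M=DM'D$ with $D:=\operatorname{diag}(|\ell_k|)$. The matrix $M'$ has unit diagonal, and its other entries lie in $j\mathbb C$ and have modulus $1/\sqrt3$. A product of three such entries has zero real part. Hence $\det M'=0$, while the principal minors of order two equal $2/3$. So $M'$ is positive semidefinite of rank two, and RQP has optimal value zero.

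Put $s:=\arg(\ell_2/\ell_1)$ and $t:=\arg(\ell_3/\ell_1)$. The kernel of $M'$ contains

$$
\zeta=\Big(2;\ -e^{i(2t-s)}+\sqrt3\,je^{-is};\ -e^{i(t-2s)}-\sqrt3\,je^{it}\Big).
$$

We claim that $A-B$ is not positive for any nonzero flat $B\in\mathcal P(\mathcal E^4,\mathcal H^3(\mathbb H))$.

By [23, Lemma 6], an extreme positive map from $\mathcal E^4$ to $\mathcal E^6\cong\mathcal H^2(\mathbb H)$ is either a product of two boundary vectors or a multiple of a Lorentz-isometric embedding. Each such embedding is the standard inclusion of $\mathcal H^2(\mathbb C)$ followed by a quaternionic congruence. Therefore every flat map is a sum of maps

$$
p(u)\mapsto b(u)b(u)^*,\qquad b(u)=b_0+b_1u,\quad b_0,b_1\in\mathbb H^3.
$$

Suppose that $b(u)b(u)^*\preceq M(u)$ for all $u$. The diagonal entries show that the $k$th coordinate of $b(u)$ is $\bar v_k\ell_k$ for some $v_k\in\mathbb H$. Moreover, $b(u)^*D^{-1}\zeta=0$, which means that

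$$
2v_1+e^{-is}v_2\zeta_2+e^{-it}v_3\zeta_3=0.
$$

This holds on an open set of pairs $(s,t)$, and hence identically. With $v_2=\alpha+j\beta$ and $v_3=\alpha'+j\beta'$, it reads

$$
2v_1+\sqrt3(\bar\beta'+j\bar\alpha)=(\alpha+j\beta')e^{2i(t-s)}+(\alpha'+\sqrt3\,\bar\beta)e^{-2is}+j(\beta+\sqrt3\,\bar\alpha')e^{2it}.
$$

Comparing Fourier coefficients gives $\alpha=\beta'=0$ and $\beta=3\beta$. It follows that $v_1=v_2=v_3=0$, which proves the claim.

The sums of flat quaternionic maps form a closed cone that contains $A_\circ$ but not $A$. Using this cone in place of the robust cone therefore gives RQP a strictly positive value. In contrast, the formulation (1) of order $27$, whose exactness we proved through the Albert algebra, gives the correct value zero.
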